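# Adrift in Routine: A Cube-Root Law for Multi-Turn Agent Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A routine turn cannot affect the return, yet a trajectory-level estimator such as GRPO still updates the policy on it. Pernot and Retault (2026) showed that, at a fixed policy, this costs a factor $\rho^{-1/2}$ in signal-to-noise ratio, where $\rho$ is the decision density. We ask what the same noise does when it accumulates over a whole training run. We answer this for log-linear policies in a version of their Diluted Doors environment, at every sufficiently small constant learning rate.

One routine turn per episode is enough to make the parameter norm grow like $n^{1/3}$ after $n$ steps and to make the regret $n^{1/3+o(1)}$. Without routine noise, both are at most logarithmic on every run that converges. For isotropic routine features we find the exact scaling limit: the direction of the parameter becomes a reflected Brownian motion, uniformly distributed over the directions that solve the task. The regret scales as $((1-\rho)n/\rho)^{1/3}$, while the time to first reach a high reward threshold *decreases* with dilution. Routine noise also yields almost sure convergence to the optimum, including on instances where a perfect critic fails with high probability.

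## 1 Introduction

Critic-free policy gradient methods give every turn of an episode the same advantage (Williams, 1992; Shao et al., 2024). Pernot and Retault (2026) isolate one cost of this choice. They call a turn *routine* if its action leaves the law of the return unchanged, and they define the *decision density* $\rho$ as the fraction of the remaining, *critical* turns. Routine turns add noise to the gradient and nothing to its mean. A perfect critic removes this noise and gains a factor $\Theta(\rho^{-1/2})$ in signal-to-noise ratio (SNR).

That result concerns a single update. Its authors observe that its hypotheses fail once the routine policy becomes nearly deterministic, and they study full training runs only empirically. But the noise of each update is stored in the parameters, where it changes both the later noise and the later signal. **Where does routine noise take the policy in the long run?**

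One might expect its effect to fade, since a nearly deterministic policy has small scores. However, the signal fades faster. An agent meets the same few critical decisions repeatedly, and their scores decay exponentially with the logit margin. Its routine situations keep changing, so some of them always lie near its decision boundary, and their noise decays only polynomially. Late in training, the routine turns therefore drive the parameters. The reward acts only when a critical decision is about to be forgotten. We call this regime *routine drift*.

**Contributions.** We (i) prove a cube-root law for the parameter norm and the regret of REINFORCE, RLOO and GRPO at every $\rho<1$; (ii) identify the scaling limit of the discrete algorithm as a reflected spherical Brownian motion, with explicit constants; (iii) derive the exact dependence of regret and of iterations-to-threshold on $\rho$, and find that they move in opposite directions; and (iv) show that a perfect critic has logarithmic regret when it converges, but can fail on tasks that routine drift solves.

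## 2 Preliminaries

### 2.1 Environment model

We use a version of Diluted Doors with two actions per turn, a log-linear policy and a random binary return. An episode has $C$ critical turns and $N$ routine turns, so $\rho=C/(C+N)$. Every state displays a feature $x\in\mathbb R^d$, and
$$\pi_\theta(1\mid x)=\sigma(\theta\cdot x),\qquad \sigma(m)=1/(1+e^{-m}).$$
The score of action $a\in\{0,1\}$ is $u=(a-\sigma(\theta\cdot x))x$.

Critical turn $j$ displays a fixed feature $x_j$, signed so that action $1$ is the correct door. Each routine turn displays a fresh independent copy of a random feature $z$. Given the episode, the return $R\in\{0,1\}$ has mean $q(a_1,\dots,a_C)$, where the $a_j$ are the critical actions. The function $q:\{0,1\}^C\to(0,1)$ is strictly increasing in each coordinate. The routine turns thus satisfy Definition 3.1 of Pernot and Retault exactly, for every $\theta$.

Write $m_j=\theta\cdot x_j$ and $p_j=\sigma(m_j)$. Let $J(\theta)=\mathbb E R$, let $J_*=q(1,\dots,1)$, and let $\Delta=J_*-J$ be the gap. Let $g>0$ be the smallest increase in $q$ obtained by correcting one door. Since $J$ is multilinear in the $p_j$,
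$$\nabla J=\sum_j g_j\,\sigma'(m_j)\,x_j,\qquad g_j=\partial J/\partial p_j\in[g,1],\tag{1}$$
$$g\max_j\sigma(-m_j)\le\Delta\le\sum_j\sigma(-m_j).\tag{2}$$

### 2.2 Trajectory-level and turn-level estimators

Each training step samples $G$ independent episodes and sets
$$\theta_{n+1}=\theta_n+\frac{\eta}{G}\sum_{i=1}^G\sum_t \hat A^{(i)}_t u^{(i)}_t .$$

A *trajectory-level* estimator uses $\hat A^{(i)}_t=\psi\big(R^{(i)},\sum_{i'\ne i}R^{(i')}\big)$ at every turn, where $\psi(1,k)>\psi(0,k)$ for all $k$. This covers REINFORCE with a constant baseline and, for $G\ge2$, RLOO and GRPO. For independent $R\sim\mathrm{Ber}(p)$ and $k\sim\mathrm{Bin}(G-1,p)$, put
$$h(p)=\mathbb E[\psi(1,k)-\psi(0,k)],\qquad v(p)=\mathbb E\,\psi(R,k)^2 .$$
Both functions are continuous and positive on $(0,1)$.

The *turn-level* estimator uses the true advantage, supplied by a perfect critic. It is $0$ at routine turns. At critical turn $j$ it is $(a_j-p_j)\tilde g_j$, where $\tilde g_j\in[g,1]$ is the expected gain from the correct door given the earlier actions. For this estimator we set $h\equiv1$.

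### 2.3 Training metrics

With $\Delta_n=\Delta(\theta_n)$, the regret and the iterations-to-threshold are
$$\mathrm{Reg}_n=\sum_{k<n}\Delta_k,\qquad \tau_\varepsilon=\min\{n:\Delta_n\le\varepsilon\}.$$
The second is the analogue of the metric in Experiment 2 of Pernot and Retault.

We write $r=|\theta|$, $\omega=\theta/r$ (any unit vector if $\theta=0$), $P_\omega=I-\omega\omega^\top$ and $D=\sum_j\sigma'(m_j)$. Positive deterministic constants $c,K$ may change from line to line. So may $c_1,K_1$, but these depend only on $(x_j)$, $q$, $\psi$ and $G$. In almost sure statements, the constant in $O(\cdot)$ may be random.

## 3 The Routine Drift Problem

### 3.1 Version Space and Routine Diversity

**Definition 3.1 (Version space).** The version cone is $\mathcal V=\{\theta:\theta\cdot x_j\ge0\text{ for all }j\}$. The version space is $\Omega=\mathcal V\cap S^{d-1}$.

**Assumption A1 (Solvable critical sub-problem).** Some $w\in\mathbb R^d$ has $w\cdot x_j\ge1$ for all $j$, and $x_1,x_2$ are linearly independent.

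**Assumption A2 (Diverse routine states).** We have $|z|\le1$. For all orthogonal unit vectors $\omega,e$ and all $\varepsilon\in(0,1]$,
$$\Pr(|z\cdot\omega|\le\varepsilon)\le K\varepsilon,\qquad \mathbb E\big[(z\cdot e)^2;\,|z\cdot\omega|\le\varepsilon\big]\ge c\varepsilon .$$

A1 says that the policy class can solve the task. A2 holds for the uniform law on the sphere, and for every bounded density on the unit ball that is bounded away from zero near the origin. Both assumptions are in force throughout.

### 3.2 Critical/Routine Update Decomposition

Write one update from $\theta$ as $\delta=\zeta+\xi$, where $\zeta$ collects the critical turns and $\xi$ the routine turns. Both are uniformly bounded. Put $b(\theta)=\mathbb E\zeta$ and $\Sigma(\theta)=\mathbb E\,\xi\xi^\top$.

**Lemma 3.2 (Moments of one update).** For both estimators, $\mathbb E[\xi\mid\zeta]=0$, $b=\eta h(J)\nabla J$, and
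$$|\zeta|\le K_1\eta,\qquad \mathbb E|\zeta|^2\le K_1\eta^2D,\qquad \mathbb E(\theta\cdot\zeta)^2\le K_1\eta^2\sum_jm_j^2\sigma'(m_j).\tag{3}$$
For the turn-level estimator, $\Sigma=0$. For a trajectory-level estimator,
$$\Sigma(\theta)=\frac{\eta^2N\,v(J)}{G}\,\mathbb E[\sigma'(\theta\cdot z)zz^\top].\tag{4}$$
If moreover $N\ge1$, then for every unit vector $e\perp\omega$,
$$\operatorname{tr}\Sigma\le\frac K{1+r},\qquad \theta^\top\Sigma\theta\le\frac K{1+r},\qquad e^\top\Sigma e\ge\frac c{1+r}.\tag{5}$$

*Proof.* Routine scores are independent of one another, have mean zero, and are independent of all critical actions and returns. This gives $\mathbb E[\xi\mid\zeta]=0$ and (4).

Given the other episodes, a trajectory-level advantage equals $\psi(0,k)+(\psi(1,k)-\psi(0,k))R$. The score identity then gives the formula for $b$. For the turn-level estimator, use $\mathbb E\tilde g_j=g_j$ and $\mathbb E(a_j-p_j)^2=\sigma'(m_j)$. The last identity and the boundedness of the advantages give (3).

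Both $\sigma'(m)$ and $m^2\sigma'(m)$ are at most $Ke^{-|m|/2}$. By A2, $\mathbb Ee^{-r|z\cdot\omega|/2}\le K/(1+r)$. This proves the two upper bounds in (5). For the lower bound, restrict the expectation in (4) to $|z\cdot\omega|\le1/(1+r)$, where $\sigma'(\theta\cdot z)\ge\sigma'(1)$. ∎

**Interpretation.** Routine noise has variance of order $1/r$ in directions orthogonal to $\theta$, and at most of order $1/r^3$ along $\theta$. An orthogonal step increases $r^2$ by its squared length. This suggests $d(r^2)/dn\asymp1/r$, and hence $r\asymp n^{1/3}$.

### 3.3 The Cube-Root Law

**Theorem 3.3 (Cube-root law).** Fix a trajectory-level estimator. There is $\eta_0>0$, depending only on $(x_j)$, $q$, $\psi$ and $G$, with the following property. For every $\eta\in(0,\eta_0]$, every $N\ge1$ and every $\theta_0$, almost surely:

1. $cn^{1/3}\le|\theta_n|\le Kn^{1/3}$ for all large $n$;
2. $J(\theta_n)\to J_*$;
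3. $\mathrm{Reg}_n=n^{1/3+o(1)}$.

Proof in Appendix A.

**Sketch.** The critical turns contribute a negligible amount to $r^2$, so routine noise sets the radius. The angular variance at step $n$ is then of order $1/n$. This is not summable, which lets the direction find the interior of $\Omega$. The reward gradient eventually keeps it in $\Omega$. To do so, it must cancel fluctuations of size $n^{1/3}$, and near the optimum its magnitude is proportional to the gap.

### 3.4 The Scaling Limit

Let $\mathcal V^*$ be the cone generated by the $x_j$. A *reflection term* for a path $U$ in $\mathcal V$ is a continuous path $\ell$ with increments in $\mathcal V^*$ and $\int U\cdot d\ell=0$. *Reflected Brownian motion on $\Omega$* is the solution of
$$dU_s=P_{U_s}\,dB_s-\tfrac{d-1}2U_s\,ds+d\ell_s,\qquad U_s\in\Omega,\tag{6}$$
where $B$ is a standard Brownian motion in $\mathbb R^d$. Its unique invariant law is the uniform law on $\Omega$ (Lemma B.1). Let $(U_s)_{s\in\mathbb R}$ be the stationary solution, and define
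$$X_0=0,\qquad X_t=t^{1/3}\,U_{s(t)},\qquad s(t)=\frac{2\log t}{3(d-1)} .$$

**Theorem 3.4 (Scaling limit).** In the setting of Theorem 3.3, let $z$ be uniform on $S^{d-1}$. Put
$$\kappa=\frac{3c_d\,\eta^2\,v(J_*)\,C}{2G}\cdot\frac{1-\rho}{\rho},\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)} .$$

1. **Parameters.** Almost surely $|\theta_n|^3/n\to\kappa$. Moreover, $\theta_{\lfloor nt\rfloor}/(\kappa n)^{1/3}$ converges in law to $X_t$, locally uniformly in $t\ge0$. In particular, $\theta_n/|\theta_n|$ is asymptotically uniform on $\Omega$.

2. **Regret.** Suppose that $w\cdot x_j=1$ for all $j$, as can be arranged when the $x_j$ are linearly independent. Then
$$\frac{\eta\,h(J_*)\,\mathrm{Reg}_n}{(\kappa n)^{1/3}}\Rightarrow Z,\qquad Z>0\text{ a.s.},\qquad \mathbb EZ=\mathbb E[w\cdot U_0].$$
If the $x_j$ are unit vectors, then $\mathbb EZ=|\partial\Omega|/((d-1)|\Omega|)$, where the bars denote boundary area and spherical volume.

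3. **Gap and threshold time.** Let $H=\max_{t\le1}\min_jx_j\cdot X_t$, which lies in $(0,\infty)$ almost surely. As $n\to\infty$ and $\varepsilon\to0$,
$$\frac{\log(1/\Delta_n)}{(\kappa n)^{1/3}}\Rightarrow\min_jx_j\cdot U_0,\qquad \frac{\kappa\,\tau_\varepsilon}{\log^3(1/\varepsilon)}\Rightarrow H^{-3}.$$

The laws of $X$, $Z$ and $H$ depend only on the critical features. Proof in Appendix B.

**Interpretation.** Decision density enters only through $\kappa$. Regret is proportional to $((1-\rho)/\rho)^{1/3}$, while the threshold time is proportional to $\rho/(1-\rho)$. **Dilution makes one metric worse and the other better.** The two are compatible because the gap at a typical late step is $e^{-\Theta(n^{1/3})}$. The regret is collected during rare returns to the boundary of $\Omega$.

A smaller constant learning rate does not remove the effect, since the regret scales as $\eta^{-1/3}$. Nor does it slow the rotation. Each doubling of the training length adds Brownian time $2\log2/(3(d-1))$, whatever the values of $\eta$, $G$ and $\rho$.

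### 3.5 Perfect Critic Regime

**Proposition 3.5 (Training without routine noise).** Let $\eta>0$ be arbitrary.

1. Consider the turn-level estimator with any $N$, or a trajectory-level estimator with $N=0$. Almost surely, $|\theta_n|=O(\log n)$ and $\log(1/\Delta_n)=O(\log n)$. On the event $\{\Delta_n\to0\}$, $\mathrm{Reg}_n=O(\log n)$.
2. If $x_i\cdot x_j\ge0$ for all $i,j$, the turn-level estimator has $\Delta_n\to0$ almost surely.
3. Let $C=d=2$, $x_1=(1,0)$, $x_2=(-2,1)$, $q(a)=(1+20a_1+a_2)/23$ and $\theta_0=0$. Then A1 holds with $w=(1,3)$. With probability at least $1-e^{-G/\eta}$, the turn-level estimator has $\Delta_n\ge1/70$ for all $n$.

Proof in Appendix C.

**Interpretation.** Fix any $\rho<1$ and suppose that the hypotheses of Theorem 3.4 and of part 2 hold. The ratio of trajectory-level to turn-level regret tends to infinity as $n\to\infty$. The corresponding ratio of threshold times tends to zero in probability as $\varepsilon\to0$. So neither training gap is a function of $\rho$ alone. On the instance of part 3, GRPO with one routine turn and $\eta\le\eta_0$ converges to the optimum almost surely, while the perfect critic almost always stalls for small $\eta$.

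## 4 Related Work

**Zero-mean noise in agent training.** Routine states, decision density, Diluted Doors and the critical/routine decomposition are due to Pernot and Retault (2026). Our results are consistent with their fixed-policy SNR theorem and describe the late regime that its hypotheses exclude. Wang et al. (2026) illustrate parameter drift with a constant-variance random walk. Here the variance depends on the parameters, and the walk interacts with the reward.

**Constant-step softmax policy gradient.** In finite bandits, the gradient noise shrinks together with the signal. This gives almost sure convergence and asymptotically logarithmic regret (Mei et al., 2023, 2024), although logarithmic expected regret requires a small learning rate (Baudry et al., 2025; Lattimore, 2026). Lin et al. (2025) obtain convergence and logarithmic regret with linear features, assuming distinct mean rewards and inequalities between the features. They also show that exact gradients can fail on realizable problems. Proposition 3.5(3) is an example of the same kind. Garg et al. (2022) design an estimator that uses reward noise to escape saturated policies.

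With diverse routine turns, the noise no longer shrinks with the signal. Logarithmic regret then fails along almost every path, however small the constant learning rate is, and solvability suffices for convergence.

**Norm growth and limiting diffusions.** Gradient descent on separable logistic regression has logarithmic norm growth and a max-margin limiting direction (Soudry et al., 2018). Liu et al. (2026) derive $n^{1/3}$ logit growth for cross-entropy training on peaked targets. Their growth comes from the mean gradient, whereas ours comes from turns with zero mean gradient. Norm growth through orthogonal steps is familiar from scale-invariant networks (Arora et al., 2019). Li et al. (2022) obtain a diffusion on a manifold of minimizers as the learning rate vanishes. Our limit holds at a fixed learning rate, and the minimizers lie at infinity. The comparison step in Appendix B adapts the monotonicity argument of Tanaka (1979).

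## 5 Discussion

The results show that a critic changes more than the variance of each update. It removes the noise that repeatedly carries the policy toward forgetting a critical decision. The same noise is what carries the policy out of wrong saturated regions. An experiment that reports only the first crossing of a reward threshold can miss the first of these effects.

The claims have three limitations. First, the policy is log-linear, and the optimizer has a constant step with no preconditioning, weight decay or KL penalty. We ran no experiments and prove nothing about transformers. Second, the mechanism needs routine states that keep varying and advantages that remain random at the optimum. Finite routine feature sets and deterministic returns, as in the original Diluted Doors, are not covered. Third, all limits are taken at fixed $\rho$, $d$ and $\eta$. They hold almost surely or in law, and we do not claim that the normalized *expected* regret converges to $\mathbb EZ$.

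Natural extensions include anisotropic scaling limits, larger action sets and optimal learning-rate schedules.

## 6 Conclusion

Routine turns contribute no expected gradient, but in this model they determine the long-run course of trajectory-level training. They make the parameter norm and the regret grow at a cube-root rate. With isotropic features, they also spread the policy uniformly over the directions that solve the task. The reward supplies the reflecting boundary of this motion, and decision density sets its scale.

## References

- Arora, S., Li, Z., and Lyu, K. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- Bass, R. F. and Hsu, P. The semimartingale structure of reflecting Brownian motion. *Proc. Amer. Math. Soc.* 108, 1990.
- Baudry, D. et al. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.
- Garg, S. et al. An alternate policy gradient estimator for softmax policies. AISTATS, 2022.
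- Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
- Lattimore, T. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
- Li, Z., Wang, T., and Arora, S. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Lin, M. Q. et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv:2505.03155, 2025.
- Liu, Y., Liu, Z., Pehlevan, C., and Gore, J. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685, 2026.
- Mei, J. et al. Stochastic gradient succeeds for bandits. ICML, 2023.
- Mei, J. et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.
- Pernot, Y. and Retault, V. Drowning in routine: Signal dilution in multi-turn agent training. arXiv:2606.22164, 2026.
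- Shao, Z. et al. DeepSeekMath. arXiv:2402.03300, 2024.
- Soudry, D. et al. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.
- Tanaka, H. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.
- Wang, Z. et al. RAGEN-2: Reasoning collapse in agentic RL. arXiv:2604.06268, 2026.
- Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

## Appendix A: Proof of the cube-root law

Write $\theta_n=\theta_0+\Pi_n+M_n$, where $\Pi_n=\sum_{k<n}b(\theta_k)$ and $M$ is a martingale with bounded increments. Put
$$\Lambda_n=\sum_{k<n}D(\theta_k),\qquad S_n=\sum_{k<n}\operatorname{tr}\Sigma(\theta_k).$$
By (1) and A1, $\Pi$ has increments in $\mathcal V^*$, $w\cdot\Pi_n\ge c\Lambda_n$, and $|\Pi_n|\le K\Lambda_n$.

We use two elementary facts. First, by the martingale strong law, a square-integrable martingale $Q$ with predictable variation $\langle Q\rangle$ satisfies, for every $\gamma>0$,
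$$Q_n=O\big((1+\langle Q\rangle_n)^{1/2+\gamma}\big)\quad\text{a.s.}\tag{7}$$
Second, for $i\in\{1,2\}$ and $n\ge8$,
$$\sum_{k<n}\sum_j|m_j(\theta_k)|^i\,\sigma'(m_j(\theta_k))\le(\Lambda_n+C)\log^in.\tag{8}$$
Indeed, a term with $|m_j|\le\log n$ is at most $\sigma'(m_j)\log^in$. Any other term is at most $|m_j|^ie^{-|m_j|}\le n^{-1}\log^in$.

### A.1 Radial growth

**Lemma A.1.** For either estimator and every $\gamma\in(0,1/2)$, almost surely
$$\Lambda_n=O(1+r_n+S_n^{1/2+\gamma}),\tag{9}$$
$$r_n^2=S_n+O\Big(S_n^{0.6}+(1+\Lambda_n)\log n+\big((1+\Lambda_n)\log^2n\big)^{0.6}\Big).\tag{10}$$

*Proof.* We have $c\Lambda_n\le|w|(r_n+r_0+|M_n|)$ and $\operatorname{tr}\langle M\rangle_n\le K\Lambda_n+S_n$. Apply (7) and absorb the term $\Lambda_n^{1/2+\gamma}$. This gives (9).

The increment of $r^2$ is $2\theta\cdot\delta+|\delta|^2$. Its conditional mean differs from $\operatorname{tr}\Sigma$ by at most $K\sum_j(1+|m_j|)\sigma'(m_j)$. Its conditional variance is at most
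$$K\operatorname{tr}\Sigma+K\sum_j(1+m_j^2)\sigma'(m_j).$$
Here we used (3), the boundedness of $\delta$, and $\theta^\top\Sigma\theta\le K\operatorname{tr}\Sigma$. The last inequality follows from (5), or is trivial when $\Sigma=0$. Summing and applying (7) and (8) gives (10). ∎

For the rest of Appendix A, the estimator is trajectory-level and $N\ge1$.

**Lemma A.2.** Almost surely $r_n\to\infty$, $r_n^2\sim S_n$, and
$$r_n^3\sim\tfrac32\sum_{k<n}r_k\operatorname{tr}\Sigma(\theta_k).\tag{11}$$

*Proof.* Insert (9) with $\gamma=0.1$ into (10), and apply Young's inequality:
$$|r_n^2-S_n|=O\big((1+r_n+S_n^{0.6})\log^2n\big)=O\Big(\frac{r_n^2+S_n}{\log n}+\log^7n\Big).$$
Hence $\max_{k\le n}r_k^2=O(S_n+\log^7n)$. By (5), $S_n\ge cn/(1+\max_{k\le n}r_k)$. These two bounds force $S_n\ge\sqrt n$ for all large $n$. The display now gives $r_n^2\sim S_n$.

Since $S_n$ has bounded increments, $S_{n+1}^{3/2}-S_n^{3/2}\sim\frac32r_n\operatorname{tr}\Sigma(\theta_n)$. Summing proves (11). ∎

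By (5), $c\le r\operatorname{tr}\Sigma\le K$ when $r\ge1$. So (11) proves Theorem 3.3(1). With (9), it also gives
$$\Lambda_n\le n^{1/3+o(1)}.\tag{12}$$

### A.2 Reaching the version space

**Lemma A.3.** Almost surely $\liminf_n\Delta_n=0$.

*Proof.* Let $\hat w=w/|w|$ and $y(\theta)=\hat w\cdot\omega$. Choose $y_*\in(1/2,1)$ so that $y>y_*$ implies $x_j\cdot\omega\ge1/(2|w|)$ for all $j$. By (2) and $r_n\to\infty$, it suffices to show that $y(\theta_n)>y_*$ infinitely often.

Put $f=\exp(\lambda y)$, with $\lambda>0$ chosen below. Put $e=P_\omega\hat w$, so that $|e|^2=1-y^2$. Then
$$\nabla y=e/r,\qquad \nabla^2y=-(yP_\omega+e\omega^\top+\omega e^\top)/r^2 .$$
The function $f$ is homogeneous of degree zero, so its derivatives of order $i$ are $O(r^{-i})$. For large $r$, Taylor's formula and Lemma 3.2 give
$$\mathbb Ef(\theta+\delta)-f(\theta)=\nabla f\cdot b+\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+O(D/r^2+r^{-4}).$$

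The first term is
$$\nabla f\cdot b=\frac{\lambda f\eta h(J)}{r}\sum_jg_j\sigma'(m_j)\Big(\hat w\cdot x_j-\frac{ym_j}r\Big).$$
If $|m_j|\le r/(2|w|)$, the parenthesis is at least $1/(2|w|)$. Otherwise it is bounded and $\sigma'(m_j)\le\exp(-cr)$. Thus $\nabla f\cdot b\ge cD/r-K\exp(-cr)$, which absorbs the error $O(D/r^2)$.

By (5) and Cauchy–Schwarz, $e^\top\Sigma\omega=O(r^{-2})$. Therefore
$$\operatorname{tr}(\Sigma\nabla^2f)=\frac{\lambda f}{r^2}\Big[\lambda\,e^\top\Sigma e-y\operatorname{tr}(P_\omega\Sigma)+O(r^{-2})\Big].$$
For $y\le-1/2$, the bracket is at least $c/r$ for large $r$. For $-1/2\le y\le y_*$, it is at least $(\lambda c(1-y_*^2)-K)/r$, where $c$ and $K$ do not depend on $\lambda$. Fix $\lambda$ large. Then, for some $r_*$,
$$\mathbb Ef(\theta+\delta)-f(\theta)\ge c/r^3\qquad\text{whenever }y\le y_*\text{ and }r\ge r_*.$$

Fix $n_1$, and let $\nu$ be the first $k\ge n_1$ with $y(\theta_k)>y_*$ or $r_k<r_*$. Since $f$ is bounded, optional stopping gives $\mathbb E\sum_{n_1\le k<\nu}r_k^{-3}<\infty$. But $\sum_kr_k^{-3}=\infty$ almost surely by Theorem 3.3(1), so $\nu<\infty$. Since $n_1$ is arbitrary and $r_k\to\infty$, the claim follows. ∎

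### A.3 Staying in the version space

We have $\Delta=\sum_a(J_*-q(a))\pi_\theta(a)$, where $a$ ranges over the critical action sequences. Each $\log\pi_\theta(a)$ has bounded gradient and Hessian. Hence $|\nabla\Delta|$ and $\|\nabla^2\Delta\|$ are at most $K_1\Delta$. For $\phi=\Delta^3$, Taylor's formula then gives
$$\phi(\theta+\delta)\le\phi(\theta)+\nabla\phi(\theta)\cdot\delta+\phi(\theta)F(|\delta|),\qquad F(t)=K_1t^2e^{K_1t}.$$
Note that $F(|\delta|)\le F(2|\zeta|)+F(2|\xi|)$. For $\eta\le1$, (3) and (5) therefore give
$$\mathbb EF(|\delta|)\le K_1\eta^2D+K/(1+r).$$

Suppose that $\Delta\le g/3$. By (2), all margins are positive and $c_1\Delta\le D\le K_1\Delta$. By (1) and A1, $|\nabla J|\ge gD/|w|$. Since $\nabla\phi\cdot b=-3\eta h(J)\Delta^2|\nabla J|^2$,
$$\mathbb E\phi(\theta+\delta)-\phi(\theta)\le-(c_1\eta-K_1\eta^2)\Delta^4+\frac{K\Delta^3}{1+r}.$$
Set $\eta_0=\min\{1,c_1/(2K_1)\}$. For $\eta\le\eta_0$, maximizing the right side over $\Delta$ yields
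$$\mathbb E\phi(\theta+\delta)-\phi(\theta)\le K(1+r)^{-4}.\tag{13}$$

Fix $\varepsilon\in(0,g/3)$ and $n_1$. Let $\nu$ be the first $k\ge n_1$ with $\Delta_k\le\varepsilon^2$. It is finite by Lemma A.3. Let $\nu'$ be the first $k\ge\nu$ with $\Delta_k>\varepsilon$ or $r_k<ck^{1/3}$, where $c$ comes from Theorem 3.3(1).

By (13), the process $\Delta_k^3+K\sum_{i\ge k}i^{-4/3}$, started at $\nu$ and stopped at $\nu'$, is a nonnegative supermartingale. The maximal inequality gives
$$\Pr\big(\limsup_k\Delta_k>\varepsilon\big)\le\frac{\varepsilon^6+Kn_1^{-1/3}}{\varepsilon^3}+\Pr\big(r_k<ck^{1/3}\text{ for some }k\ge n_1\big).$$
Let $n_1\to\infty$ and then $\varepsilon\to0$. This proves Theorem 3.3(2).

### A.4 Regret

When $\Delta\to0$, all $p_j\to1$. Expanding the multilinear function $J$ at that point gives
$$\Delta\sim\sum_jg_j\sigma'(m_j).\tag{14}$$
So $\mathrm{Reg}_n$ and $\Lambda_n$ have the same order, and (12) is the required upper bound.

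For the lower bound, let $Q$ be a martingale started at $0$ whose increments are at most $\min(a,\sqrt V)$ in absolute value. We claim that
$$\Pr\Big(\min_{k\le n}Q_k>-a,\ \langle Q\rangle_n\ge V\Big)\le6a/\sqrt V.\tag{15}$$
Stop $Q$ at time $n$ or on leaving $(-a,\sqrt V)$. The stopped value has mean zero and lies in $[-2a,2\sqrt V]$. Hence an exit at the top has probability at most $2a/\sqrt V$, and the second moment is at most $4a\sqrt V$. By Markov's inequality, the stopped variation reaches $V$ with probability at most $4a/\sqrt V$. This proves (15).

By A1, $|P_\omega x_1|^2+|P_\omega x_2|^2\ge c$ for all unit $\omega$. By (5), $x_j^\top\Sigma x_j\ge c|P_\omega x_j|^2/r-K/r^2$ for $r\ge1$. So, almost surely, for all large $n$,
$$\max_{j=1,2}\langle x_j\cdot M\rangle_n\ge cn^{2/3}.$$
Fix $\gamma\in(0,1/3)$ and apply (15) with $a=n^{1/3-\gamma}$ and $V=cn^{2/3}$. The bounds are summable over powers of two. By Borel–Cantelli, for every large power of two $n$ there are $j\le2$ and $k\le n$ with $x_j\cdot M_k\le-n^{1/3-\gamma}$.

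On the other hand, the margins are bounded below along the run, since $\Delta_k\to0$. Hence
$$x_j\cdot M_k=m_j(\theta_k)-m_j(\theta_0)-x_j\cdot\Pi_k\ge-O(1)-K\Lambda_n .$$
Thus $\Lambda_n\ge cn^{1/3-\gamma}$ for large powers of two, and by monotonicity for all large $n$. This proves Theorem 3.3(3). ∎

## Appendix B: Proof of the scaling limit

We use the following standard results.

- **Reflection in a convex cone** (Tanaka, 1979). For every continuous path $y$ starting in $\mathcal V$, there is a unique path $\Phi(y)=y+\ell$ in $\mathcal V$ such that $\ell$ is a reflection term for it and $\ell_0=0$. The map $\Phi$ is continuous for locally uniform convergence. Reflected SDEs in $\mathcal V$ with bounded Lipschitz coefficients have pathwise unique strong solutions.
- **Uniform invariance** (see Bass and Hsu, 1990). Brownian motion normally reflected in a convex body has the uniform law as a stationary law.
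- **Martingale limits** (Jacod and Shiryaev, 2003, Chapters VI and IX). Consider martingales started at zero, with jump sizes tending uniformly to zero. If the traces of their predictable variations converge locally uniformly to a continuous function, the martingales are tight and their limits are continuous local martingales. A joint limit of the predictable variations is the variation of the limit.

### B.1 The limiting diffusion

**Lemma B.1.** Equation (6) has a pathwise unique strong solution from each point of $\Omega$. Its law at time $s$ converges to the uniform law on $\Omega$ as $s\to\infty$, uniformly in the starting point.

*Proof.* Cut off the coefficients outside a large ball and apply Tanaka's theorem. Since $U\cdot d\ell=0$, Itô's formula shows that $1-|U|^2$ solves a linear homogeneous equation. It therefore stays zero.

*Contraction.* Let $U,U'$ be solutions driven by the same $B$, and put $y=1-U\cdot U'=|U-U'|^2/2$. Using $\operatorname{tr}(P_UP_{U'})=d-2+(U\cdot U')^2$, we get
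$$dy=-y(d-3+y)\,ds-y\,(U+U')\cdot dB-U'\cdot d\ell-U\cdot d\ell'.$$
The last two terms are nonpositive, and $|U+U'|^2=2(2-y)$. Until the solutions meet, the drift of $y^{1/4}$ is therefore at most
$$\tfrac14y^{1/4}\big(\tfrac32-d-\tfrac y4\big)\le-\tfrac18y^{1/4}.$$
After meeting, they coincide. Hence
$$\mathbb E|U_s-U'_s|^{1/2}\le e^{-s/8}\,\mathbb E|U_0-U'_0|^{1/2}.$$
This is a contraction in the Wasserstein metric with cost $|\cdot|^{1/2}$. Since $\Omega$ is compact, there is a unique invariant law, and convergence to it is uniform in the starting point.

*Identification.* Let $E_t$ be stationary reflected Brownian motion in $\mathcal V\cap\{|\theta|\le1\}$, driven by $W$, and let $\hat E=E/|E|$. Each $\hat E_t$ is uniform on $\Omega$, and $\hat E_0$ is independent of $|E_0|$.

Reflection on $\partial\mathcal V$ is orthogonal to $E$. So $|E|$ is a $d$-dimensional Bessel process reflected at $1$ and driven by $\beta=\int\hat E\cdot dW$. It never vanishes, and it is determined by $(|E_0|,\beta)$.

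Take an independent real Brownian motion $\beta'$ and set $W'=\int P_{\hat E}\,dW+\int\hat E\,d\beta'$. By Lévy's characterization, $W'$ is a Brownian motion independent of $(E_0,\beta)$. With $\ell$ denoting the reflection on $\partial\mathcal V$, Itô's formula gives
$$d\hat E=|E|^{-1}P_{\hat E}\,dW'-\tfrac{d-1}2|E|^{-2}\hat E\,dt+|E|^{-1}d\ell .$$

Put $A_t=\int_0^t|E|^{-2}\ge t$, and define $B$ by $B_{A_t}=\int_0^t|E|^{-1}dW'$. Conditionally on $(E_0,\beta)$, $B$ is a standard Brownian motion. By pathwise uniqueness, $\hat E_t=U_{A_t}$, where $U$ solves (6) from $\hat E_0$ with driver $B$. Thus $U$ is independent of $A$.

For every $t$, the uniform law is therefore a mixture of laws of $U_s$ with $s\ge t$. Letting $t\to\infty$ shows that it is the invariant law. ∎

### B.2 Parameters

By symmetry, $\mathbb E[\sigma'(\theta\cdot z)zz^\top]$ is a linear combination of $P_\omega$ and $\omega\omega^\top$. The coefficient of $\omega\omega^\top$ is $O(r^{-3})$ by (5). The trace is $(c_d+o(1))/r$, because $\int\sigma'=1$ and the density of $z\cdot\omega$ is continuous at $0$ with value $c_d$.

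Since $J(\theta_k)\to J_*$ and $N=C(1-\rho)/\rho$, equation (4) becomes
$$\Sigma(\theta_k)=\frac{2\kappa}{3(d-1)\,r_k}\big(P_{\omega_k}+o(1)\big)\quad\text{a.s.}\tag{16}$$
Now (11) gives $r_n^3/n\to\kappa$.

Let $a_n=(\kappa n)^{1/3}$. Let $X^n$, $Y^n$ and $\ell^n$ interpolate $\theta_k/a_n$, $M_k/a_n$ and $\Pi_k/a_n$ linearly at the times $k/n$. Then $|X^n_t|\to t^{1/3}$ locally uniformly, almost surely.

*Step 1: the reward gradient acts as a reflection.* Write $\tilde X^n=\Phi(Y^n)=Y^n+\tilde\ell^n$. The difference $X^n-\tilde X^n=\theta_0/a_n+\ell^n-\tilde\ell^n$ has finite variation.

By Theorem 3.3(2), there is a random $n_0$ with $\theta_k\in\mathcal V$ for all $k\ge n_0$. At time $n_0/n$, the difference is a fixed random vector divided by $a_n$, since $\Phi$ commutes with scalings of space and time. After that time,
$$\tfrac12\,d|X^n-\tilde X^n|^2=(X^n-\tilde X^n)\cdot(d\ell^n-d\tilde\ell^n)\le X^n\cdot d\ell^n .$$
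Here we used $\tilde X^n\cdot d\ell^n\ge0$, $X^n\cdot d\tilde\ell^n\ge0$ and $\tilde X^n\cdot d\tilde\ell^n=0$.

By (8) and the boundedness of the steps, the integral of the right side up to time $t$ is $O(a_n^{-2}(1+\Lambda_{\lceil nt\rceil})\log n)$. This tends to zero by (12). Hence $X^n-\Phi(Y^n)\to0$ locally uniformly, almost surely.

*Step 2: the martingale.* The critical turns contribute $O(\Lambda_n)=o(a_n^2)$ to $\langle M\rangle_n$. By (16), almost surely and locally uniformly in $t$,
$$\frac{\langle M\rangle_{\lfloor nt\rfloor}}{a_n^2}-\frac2{3(d-1)}\int_0^tP_{\omega_{\lfloor nt'\rfloor}}\,t'^{-1/3}\,dt'\to0 .$$
The trace of the first term tends to $t^{2/3}$, and the jumps of $M/a_n$ are at most $K/a_n$. So $Y^n$ is tight. By Step 1, so is $(X^n,Y^n,\ell^n)$.

Every limit point $(X,Y,\ell)$ satisfies $X=\Phi(Y)=Y+\ell$ and $|X_t|=t^{1/3}$. Moreover, $Y$ is a continuous local martingale with
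$$d\langle Y\rangle_t=\frac{2}{3(d-1)}\,t^{-1/3}P_{X_t/|X_t|}\,dt.\tag{17}$$

*Step 3: identification.* On an extended probability space, represent $Y$ as a stochastic integral against a Brownian motion. Define $U_{s(t)}=t^{-1/3}X_t$. Then
$$dU=t^{-1/3}dY-\frac{U}{3t}\,dt+t^{-1/3}d\ell .$$
Since $ds=2\,dt/(3(d-1)t)$, the martingale term has variation $P_U\,ds$ and the drift is $-\frac{d-1}2U\,ds$. Thus $U$ solves (6) on every interval $[s_0,\infty)$.

Letting $s_0\to-\infty$ in Lemma B.1 shows that each $U_s$ is uniform on $\Omega$. Pathwise uniqueness then determines the joint law of $U$ and its reflection increments. Together with continuity at $t=0$, this determines the law of $(X,\ell)$. All limit points therefore agree, which proves Theorem 3.4(1).

### B.3 Regret

Suppose that $w\cdot x_j=1$ for all $j$. By (14), $w\cdot b(\theta_k)\sim\eta h(J_*)\Delta_k$. Since the regret diverges, $w\cdot\Pi_n\sim\eta h(J_*)\mathrm{Reg}_n$. The claimed convergence follows with $Z=w\cdot\ell_1$.

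By (17), $Y$ is a square-integrable martingale. Hence $\mathbb EZ=\mathbb E[w\cdot X_1]=\mathbb E[w\cdot U_0]$.

If $Z=0$, then $\ell$ vanishes on $[0,1]$, so $x_1\cdot Y$ and $x_2\cdot Y$ stay nonnegative there. By A1 and (17), at least one of them has positive quadratic variation on $[0,1]$. By the Dubins–Schwarz theorem, a continuous martingale started at zero almost surely takes negative values once its variation is positive. Hence $Z>0$ almost surely.

Finally, suppose that the $x_j$ are unit vectors. The function $w\cdot\omega$ has spherical Laplacian $-(d-1)\,w\cdot\omega$. On the face $x_j\cdot\omega=0$, its inward normal derivative is $w\cdot x_j=1$. The divergence theorem gives $(d-1)\int_\Omega w\cdot\omega\,d\omega=|\partial\Omega|$. This proves Theorem 3.4(2).

### B.4 Gap and threshold time

By (2), $\log(1/\Delta)=(\min_jm_j)_++O(1)$ uniformly in $\theta$. The continuous mapping theorem gives the first limit in Theorem 3.4(3). It also gives
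$$H_n:=a_n^{-1}\max_{k\le n}\log(1/\Delta_k)\Rightarrow H .$$
Here $H$ is bounded, and $H\ge\min_jx_j\cdot U_0>0$ almost surely.

For $t>0$, put $n=\lfloor t\log^3(1/\varepsilon)/\kappa\rfloor$. Then $\tau_\varepsilon\le n$ exactly when $H_n\ge\log(1/\varepsilon)/a_n$, and the right side tends to $t^{-1/3}$. Therefore
$$\Pr\big(\kappa\tau_\varepsilon/\log^3(1/\varepsilon)\le t\big)\to\Pr(H^{-3}\le t)$$
at every continuity point of the limit. ∎

## Appendix C: Proof for the perfect critic

*Part 1.* Here $S_n=0$. Lemma A.1 gives $\Lambda_n=O(1+r_n)$ and
$$r_n^2=O\big((1+r_n)\log n+(1+r_n)^{0.6}\log^{1.2}n\big).$$
Hence $r_n$ and $\Lambda_n$ are $O(\log n)$. The bound on $\log(1/\Delta_n)$ follows from (2), and the regret bound follows from (14).

*Part 2.* Each turn-level update is a nonnegative combination of the $x_j$, so every margin is nondecreasing. A bounded margin would make $\Lambda_n$ grow linearly, contradicting part 1. All margins therefore diverge.

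*Part 3.* The update is
$$\frac{\eta}{23G}\sum_{i=1}^G\big(20\,y^{(i)}_1x_1+y^{(i)}_2x_2\big),\qquad y^{(i)}_j=(a^{(i)}_j-p_j)^2 .$$
Given $\theta$, the $y^{(i)}_j$ are independent, lie in $[0,1]$, and have means $\sigma'(m_j)$.

Let $s=m_1+m_2$, which is the second coordinate of $\theta$ minus the first. The second coordinate stays nonnegative, so $s\le1$ implies $m_1\ge-1$. We claim that $s\le1$ also implies $|m_2|\ge|m_1|-1$. This is trivial when $-1\le m_1<0$, and it follows from $-m_2=m_1-s$ when $m_1\ge0$. The function $\sigma'$ is even and decreasing in $|m|$, and $|(\log\sigma')'|\le1$. Hence $\sigma'(m_2)\le e\,\sigma'(m_1)$ while $s\le1$.

Put $\lambda=23G/(20\eta)$. The increment of $\lambda s$ is $\sum_i(0.15\,y^{(i)}_2-y^{(i)}_1)$. For $y\in[0,1]$ and real $t$, convexity gives $\mathbb Ee^{ty}\le\exp((e^t-1)\mathbb Ey)$. Since
$$e\,(e^{0.15}-1)<0.45<1-e^{-1},$$
the process $e^{\lambda s_n}$ is a supermartingale until $s$ first exceeds $1$. By the maximal inequality, this happens with probability at most $e^{-\lambda}\le e^{-G/\eta}$.

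On the complementary event, $\min(m_1,m_2)\le1/2$ at every step. Then (2) gives $\Delta_n\ge\sigma(-1/2)/23>1/70$. ∎
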